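# Amplification of Selection Bias in Probabilities Identified from Multiple Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several databases, each recording some discrete variables within strata of others, may together identify a distribution that none of them identifies alone. We ask how far this distribution can move when selection into each database is slightly biased. We consider strictly positive distributions, measure errors by the largest log odds ratio, and take the worst case over all numbers of levels. For every collection of databases and every marginal or conditional target, we show that the worst error equals the least cost of a certain kind of sequence of databases. Its finiteness can be decided in polynomial time. For a joint distribution identifiable from $K$ databases, the largest possible amplification factor is exactly $F_{K+3}-2$, where $F_n$ is the $n$-th Fibonacci number, and binary variables suffice to approach it.

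## 1 Introduction

Information about one population is often spread over studies with different variables and different sampling schemes. A case-control study describes exposure given disease, while a follow-up study describes disease given exposure. Whether such conditional distributions determine a joint distribution is a classical question [2, 5, 7]. Jia, Geng and Wang [9] studied it for databases that may both omit variables and be stratified on others, and gave an elimination algorithm that certifies identifiability. Their analysis takes each stratum to be sampled without bias. In practice, response rates vary a little within a stratum, and it matters what becomes of these errors when the databases are combined.

Errors are known to accumulate slowly in two special cases. For full conditional distributions, Brook's product formula [5] shows that logarithmic errors at most add. For the factors of a chain rule, Abate, Redig and Tkachev [1] give bounds in total variation. In the different setting of causal graphs, Schulman and Srivastava [11] showed that identification on $n$ nodes can have condition number $\Omega(\exp(n^{0.49}))$, and Gordon et al. [8] gave upper bounds for some classes of graphs. We take from these two papers the idea of studying identification through relative errors. We know of no earlier determination of the error for general collections of databases.

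In this paper, we determine the worst error exactly, for every collection of databases and every target, when distributions are positive and the numbers of levels are unrestricted. The formula is built from the condition under which two databases are combined in [9, Lemma 4]. It shows that an identifiable joint distribution always satisfies an error bound free of the size of the table and of its smallest probability. However, the best bound can grow like the Fibonacci numbers. With ten databases, a discrepancy of one percent in each can conceal a factor of almost ten in the ratio of two joint probabilities.

Section 2 introduces the notation. Section 3 proves the exact formula and gives a test for finiteness. Section 4 finds the largest amplification for a joint distribution. Section 5 draws consequences for estimation, and Section 6 gives numerical examples.

## 2 Notation and Definitions

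Let $V$ be a finite set of variables, each with a finite number of levels, at least two. A *cell* $u$ assigns a level to every variable, and $u_S$ is its restriction to $S\subseteq V$. An *$S$-slice* is the set of all cells with a given restriction to $S$. All distributions are strictly positive.

As in [9], a database $D_k=[B_k|A_k]$, $k=1,\dots,K$, observes a nonempty set $B_k$ of variables within the strata of a disjoint set $A_k$ of designed variables. Put $V_k=A_k\cup B_k$. The *target* $[B_0|A_0]$ is written in the same way, with $V_0=A_0\cup B_0$. The joint distribution is the target $[V|\emptyset]$.

For two distributions $p,q$ on the same set, let
$$\Delta(p,q)=\max\log(q/p)-\min\log(q/p).$$
This is Hilbert's projective metric, also called the Chan–Darwiche distance [6]. The odds of any event under $p$ and $q$ differ by a factor of at most $e^{\Delta(p,q)}$. For joint distributions $P,Q$ and $k=0,\dots,K$, put
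$$\Delta_k(P,Q)=\max_a\Delta\big(P(B_k|A_k=a),\,Q(B_k|A_k=a)\big).$$
If inclusion probabilities within a stratum vary by a factor of at most $e^{\epsilon}$, as in the bounded selection model of [3], then the sampled distribution is within distance $\epsilon$ of the true one.

**Definition 1.** For $\epsilon=(\epsilon_1,\dots,\epsilon_K)$ with positive entries, the *worst error* of the target is
$$\kappa(\epsilon)=\sup\{\Delta_0(P,Q):\ \Delta_k(P,Q)\le\epsilon_k\text{ for }k=1,\dots,K\},$$
where the supremum is over all numbers of levels and all positive $P,Q$.

A *word* is a nonempty sequence $\omega=k_1\cdots k_L$ of letters from $\{1,\dots,K\}$, with repetitions allowed. Its *designed set* is $A(\omega)=\bigcap_i A_{k_i}$, and its *cost* is $\epsilon(\omega)=\sum_i\epsilon_{k_i}$.

**Definition 2.** *Chains* are the words generated by the following rules.

1. A single letter is a chain.
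2. If a chain $\omega_1$ ends with $i$, a chain $\omega_2$ begins with $j$, $A(\omega_1)\subseteq V_j$ and $A(\omega_2)\subseteq V_i$, then $\omega_1\omega_2$ is a chain.

A chain $\omega=k_1\cdots k_L$ *reaches the target* if $V_0\subseteq V_{k_1}\cap V_{k_L}$ and $A(\omega)\subseteq A_0$. Let $\ell(\epsilon)$ be the least cost of such a chain, with $\ell(\epsilon)=\infty$ if there is none.

The reverse of a chain is a chain. For two single letters, the condition in rule 2 is the hypothesis of [9, Lemma 4].

Given $P$ and $Q$, write $g_S(u)=\log\{Q(u_S)/P(u_S)\}$. Then
$$\Delta_k(P,Q)=\max\{g_{V_k}(u)-g_{V_k}(w):\ u_{A_k}=w_{A_k}\}.\tag{1}$$
If $S\subseteq S'$, then $e^{g_S}$ is a weighted mean of $e^{g_{S'}}$ over an $S$-slice. Hence the $S$-slice of any cell $u$ contains cells $u',u''$ with
$$g_{S'}(u')\le g_S(u)\le g_{S'}(u'').\tag{2}$$

## 3 The Worst Error from Multiple Databases

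In this section, we show that $\kappa=\ell$. The first lemma gives the upper bound, and the next three prepare the lower bound.

**Lemma 1.** *Suppose that $\Delta_k(P,Q)\le\epsilon_k$ for $k=1,\dots,K$. If $\omega=k_1\cdots k_L$ is a chain and the cells $u,w$ agree on $A(\omega)$, then $g_{V_{k_1}}(u)-g_{V_{k_L}}(w)\le\epsilon(\omega)$.*

*Proof.* For one letter this is (1). Otherwise write $\omega=\omega_1\omega_2$ as in rule 2. The set $W=V_i\cap V_j$ contains both $A(\omega_1)$ and $A(\omega_2)$. Since $u$ and $w$ agree on the intersection of these two sets, some $W$-slice agrees with $u$ on $A(\omega_1)$ and with $w$ on $A(\omega_2)$. By (2), this slice contains cells $u',u''$ with $g_{V_i}(u')\le g_{V_j}(u'')$. By induction,
$$g_{V_{k_1}}(u)\le g_{V_i}(u')+\epsilon(\omega_1)\le g_{V_j}(u'')+\epsilon(\omega_1)\le g_{V_{k_L}}(w)+\epsilon(\omega).\qquad\square$$

A *segment* of $\omega$ is a word $\omega[p,q]=k_p\cdots k_q$, and it is *proper* unless $(p,q)=(1,L)$. It is *covered* if its designed set lies in $V_k$ for a letter $k$ standing immediately before or after it in $\omega$.

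**Lemma 2.** *A word is a chain if and only if all its proper segments are covered.*

*Proof.* We use induction on the length $L$. The case $L=1$ is trivial.

Let $\omega=\omega_1\omega_2$ be formed by rule 2. The proper segments of $\omega_1$ and $\omega_2$ are covered by induction, and $\omega_1,\omega_2$ are covered by the rule. Any other proper segment consists of a final part of $\omega_1$ and an initial part of $\omega_2$, at least one of which is proper. That part is covered by the letter on its outer side, and the same letter covers the whole segment.

Conversely, suppose that all proper segments are covered. Let $i<L$ be the largest index such that
$$A(\omega[p,i])\subseteq V_{k_{p-1}}\quad\text{for all }2\le p\le i.\tag{3}$$
It exists because $i=1$ qualifies. Let $i<q<L$. By maximality, there is $p$ with $2\le p\le q$ and $A(\omega[p,q])\not\subseteq V_{k_{p-1}}$. By (3), we must have $p>i$. Since $\omega[p,q]$ is covered,
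$$A(\omega[i+1,q])\subseteq A(\omega[p,q])\subseteq V_{k_{q+1}}.\tag{4}$$
Put $\omega_1=\omega[1,i]$ and $\omega_2=\omega[i+1,L]$. Every proper segment of either word is covered within that word. This follows from (3) and (4) for segments touching the cut, and from the hypothesis for the others. Thus both words are chains. Both are also covered in $\omega$, which is the condition of rule 2. $\square$

A *ranked table* $T$ consists of a choice of levels, a numbering of the cells by ranks $1,\dots,N$, and two marked $V_0$-slices that agree on $A_0$ and differ in every variable of $B_0$. The cell of least rank in an $S$-slice is called an *$S$-leader*. Let $u^-$ and $u^+$ be the leaders of the marked slices.

A *$k$-step* joins two $V_k$-leaders, possibly equal, that agree on $A_k$. It costs $\epsilon_k$. A *walk* is a sequence of consecutive steps. Let $d(T)$ be the least cost of a walk from $u^-$ to $u^+$, or $\infty$ if there is none.

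**Lemma 3.** *For every ranked table $T$, we have $\kappa(\epsilon)\ge d(T)$.*

*Proof.* Fix $0<\rho<1$ and a finite $R$ with $0<R\le d(T)$. Let $h(u)$ be the smaller of $R$ and the least cost of a walk from $u^-$ to $u$. Then $h(u^-)=0$, $h(u^+)=R$, and $h$ changes by at most $\epsilon_k$ along a $k$-step.

Take $P(u)$ proportional to $\theta^{\mathrm{rank}(u)}$ and $Q=Pe^{\rho h}/Z$, where $Z$ is the normalizing constant. Then
$$g_S(u)+\log Z=\log E_P(e^{\rho h}\mid u_S).\tag{5}$$
As $\theta\downarrow0$, the right side tends to the value of $\rho h$ at the leader of the $S$-slice of $u$. By (1), $\lim\Delta_k\le\rho\epsilon_k<\epsilon_k$ for $k\ge1$, and $\lim\Delta_0\ge\rho R$. Hence $\kappa(\epsilon)\ge\rho R$. Now let $\rho\to1$ and $R\to d(T)$. $\square$

We next enlarge a table so that walks which do not follow chains become more costly. The construction uses additive secret sharing [4].

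**Lemma 4.** *For every ranked table $T$, there is a ranked table $T'$ with*
$$d(T')\ge\min\{\ell(\epsilon),\ d(T)+\min_k\epsilon_k\}.$$

*Proof.* Let $T$ have $N$ cells. A level of a variable $v$ in $T'$ consists of a level in $T$ together with a *share* $z_{v,C}\in\mathbb Z/(N+1)$ for each $C\subseteq V$ containing $v$. For a cell $u$ of $T'$, let $\pi(u)$ be the underlying cell of $T$. For nonempty $C$, put $z_C(u)=\sum_{v\in C}z_{v,C}$, and call $u$ *correct at $C$* if $z_C(u)$ equals the rank of $\pi(u)$. A correct sum is never zero.

Rank the cells of $T'$ first by the rank of $\pi(u)$, then by increasing number of sets at which $u$ is incorrect, and then arbitrarily. Obtain the marked slices from those of $T$ by setting all shares of the variables in $V_0$ to zero. The following properties hold.

(a) If $u$ is an $S$-leader, so is $\pi(u)$. Otherwise, replacing $\pi(u)$ by the leader of its slice and keeping the shares would lower the rank of $u$.

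(b) An $S$-leader is correct at every $C\not\subseteq S$. Otherwise, changing one share $z_{v,C}$ with $v\in C\setminus S$ would correct this sum and affect no other.

(c) The leaders of the marked slices have $z_C=0$ for nonempty $C\subseteq V_0$. By (b), they are correct at every $C\not\subseteq V_0$.

Consider a walk $u_0,\dots,u_L$ between the marked leaders of $T'$, with word $\omega=k_1\cdots k_L$. By (a), its image under $\pi$ is a walk between the marked leaders of $T$ with the same word. If the image repeats a cell, we can delete at least one step from it, so $\epsilon(\omega)\ge d(T)+\min_k\epsilon_k$.

Suppose instead that $\pi(u_0),\dots,\pi(u_L)$ are distinct. We show that $\omega$ is a chain reaching the target. The cell $u_0$ is a $V_{k_1}$-leader and is incorrect at $V_0$, so $V_0\subseteq V_{k_1}$ by (b). Similarly, $V_0\subseteq V_{k_L}$.

Let $\omega[p,q]$ be an uncovered segment, possibly the whole word, whose designed set $C$ is nonempty. The cells $u_{p-1}$ and $u_q$ agree on $C$, so $z_C(u_{p-1})=z_C(u_q)$. If $p>1$, then $u_{p-1}$ is a $V_{k_{p-1}}$-leader and is correct at $C$ by (b). If $p=1$, then by (c) it is correct at $C$ unless $C\subseteq V_0$, in which case its sum is zero. The corresponding statements hold for $u_q$.

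Since $\pi(u_{p-1})$ and $\pi(u_q)$ have distinct nonzero ranks, the two sums can be equal only if both are zero. Thus $p=1$, $q=L$ and $C\subseteq V_0$. The marked slices differ in every variable of $B_0$, so $C\subseteq A_0$.

A proper segment with empty designed set is automatically covered. Hence all proper segments are covered and $A(\omega)\subseteq A_0$. By Lemma 2, $\omega$ is a chain reaching the target, and $\epsilon(\omega)\ge\ell(\epsilon)$. $\square$

**Theorem 1.** *For all databases, every target and all positive $\epsilon_1,\dots,\epsilon_K$, the worst error over positive distributions and all numbers of levels is*
$$\kappa(\epsilon)=\min\{\epsilon(\omega):\ \omega\text{ is a chain reaching the target}\},$$
*where the minimum of the empty set is $\infty$.*

*Proof.* Let $P,Q$ satisfy the constraints of Definition 1, let $\omega=k_1\cdots k_L$ reach the target, and let $u,w$ agree on $A_0$. By (2), their $V_0$-slices contain cells $u',w'$ with $g_{V_0}(u)\le g_{V_{k_1}}(u')$ and $g_{V_{k_L}}(w')\le g_{V_0}(w)$. These cells agree on $A(\omega)$. Lemma 1 gives $g_{V_0}(u)-g_{V_0}(w)\le\epsilon(\omega)$, so $\kappa\le\ell$.

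Conversely, start from any ranked table and apply Lemma 4 $n$ times. Lemma 3 gives $\kappa(\epsilon)\ge\min\{\ell(\epsilon),\,n\min_k\epsilon_k\}$. Let $n\to\infty$. $\square$

For prescribed numbers of levels, the formula remains an upper bound, but we do not claim equality.

**Corollary 1.** *If $V_k=V$ for $k=1,\dots,K$, then $\kappa(\epsilon)$ is the least total cost of a family of databases whose sets $B_k$ cover $V\setminus A_0$. In particular, computing $\kappa$ is NP-hard.*

*Proof.* Every word is now a chain, and $A(\omega)\subseteq A_0$ is the covering condition. Every instance of the set cover problem arises in this way. $\square$

Finiteness of the worst error is easier to decide.

**Algorithm:** Detect whether $\kappa$ is finite.

1. Set $C_k=A_k$ for $k=1,\dots,K$.
2. While some pair $i,j$ has $C_i\ne C_j$, $C_i\subseteq V_j$ and $C_j\subseteq V_i$, replace both $C_i$ and $C_j$ by $C_i\cap C_j$.
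3. Accept if some $k$ has $V_0\subseteq V_k$ and $C_k\subseteq A_0$.

Each replacement decreases $\sum_k|C_k|$, so the running time is polynomial.

**Corollary 2.** *The worst error is finite if and only if the algorithm accepts.*

*Proof.* At every stage, $C_k$ is the designed set of a chain $\omega_k$ beginning and ending with $k$. This holds initially, and after a replacement we use $\omega_i\omega_j\omega_i$ and $\omega_j\omega_i\omega_j$. Thus acceptance gives a chain reaching the target.

Conversely, we claim that at termination all letters $k$ of any chain $\omega$ have the same set $C_k$, contained in $A(\omega)$. This is clear for one letter. In rule 2, induction gives $C_i\subseteq A(\omega_1)\subseteq V_j$ and $C_j\subseteq A(\omega_2)\subseteq V_i$, so termination forces $C_i=C_j$. This proves the claim. Hence the first letter of a chain reaching the target passes Step 3. $\square$

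**Example 1.** The databases $[X|Y]$, $[Y|Z]$ and $[Z|X]$ identify $P(X)$, since it is the stationary vector of the product of three positive stochastic matrices. The algorithm makes no replacement and rejects the target $[X|\emptyset]$. Thus an identifiable marginal distribution may have no error bound uniform in the numbers of levels. This agrees with the dependence on the number of states in O'Cinneide's perturbation bound for Markov chains [10].

## 4 The Largest Amplification for a Joint Distribution

In this section, the target is $[V|\emptyset]$. For given numbers of levels, $P(V)$ is *identifiable* if $\Delta_1(P,Q)=\dots=\Delta_K(P,Q)=0$ implies $P=Q$ for all positive $P,Q$.

The algorithm of [9] starts from $S_0=V$. At step $t$ it chooses a database $i_t$ with $S_{t-1}\subseteq V_{i_t}$ and puts $S_t=S_{t-1}\cap A_{i_t}$. We retain only steps with $S_t\ne S_{t-1}$, so no database is used twice. A run $i_1,\dots,i_m$ is *successful* if $S_m=\emptyset$. By [9, Theorem 1], a successful run implies identifiability. The converse is asserted in Step 2 of that algorithm, and we include its short proof.

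**Lemma 5.** *If $P(V)$ is identifiable, then there is a successful run.*

*Proof.* Suppose that a run cannot be continued at $S\ne\emptyset$. Then every $k$ has $S\not\subseteq V_k$ or $S\subseteq A_k$. Let $\phi_v$ take the values $1$ and $-1$ at two levels of $v$, and $0$ elsewhere. Take $P$ uniform and $Q=P\,(1+\frac12\prod_{v\in S}\phi_v)$. In the first case $g_{V_k}=0$, and in the second $g_{V_k}$ depends only on $A_k$. Thus all $\Delta_k$ with $k\geq1$ vanish although $P\ne Q$. $\square$

Let $F_1=F_2=1$ and $F_n=F_{n-1}+F_{n-2}$. Let $\mathcal F_K$ be the following collection of databases on the variables $y_1,\dots,y_K,r_2,\dots,r_K$:
$$D_1=[y_1,r_2,\dots,r_K\mid y_2,\dots,y_K],\qquad D_t=[y_t\mid r_t,y_{t+1},\dots,y_K]\quad(2\le t\le K).$$
It has the successful run $1,\dots,K$.

**Theorem 2.** *If $i_1,\dots,i_m$ is a successful run, then*
$$\kappa(\epsilon)\le\sum_{t=1}^m F_{m-t+2}\,\epsilon_{i_t}.\tag{6}$$
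*Equality holds for $\mathcal F_K$ and the run $1,\dots,K$, even if the supremum is restricted to binary variables. Consequently, when all $\epsilon_k=\delta$, the maximum of $\kappa(\epsilon)/\delta$ over all collections of $K$ databases that identify the joint distribution is $F_{K+3}-2$.*

*Proof.* Relabel so that $i_t=t$, and note that $V_1=V$. Writing a bar for reversal, define words
$$\alpha_1=\beta_1=1,\qquad \beta_t=\alpha_{t-1}\,t,\qquad \alpha_t=\beta_t\,\overline{\beta_{t-1}}\quad(t\ge2).$$
The word $\alpha_t$ begins and ends with $1$, and $\beta_t$ begins with $1$ and ends with $t$. Both have designed set $S_t$.

Both words are chains, by induction. For $\beta_t$, rule 2 requires $S_{t-1}\subseteq V_t$ and $A_t\subseteq V_1$. For $\alpha_t$, it requires $S_t\subseteq V_{t-1}$ and $S_{t-1}\subseteq V_t$. All these inclusions hold, so $\alpha_m$ reaches the target. The costs $a_t=\epsilon(\alpha_t)$, with $a_0=0$, satisfy
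$$a_1=\epsilon_1,\qquad a_t=a_{t-1}+a_{t-2}+\epsilon_t+\epsilon_{t-1}.\tag{7}$$
Hence $a_m$ is the right side of (6), and Theorem 1 gives the inequality.

For equality, let all variables of $\mathcal F_K$ take the values $\pm1$. Put $c_t=a_t-a_{t-1}>0$ and $e_t=c_{t-1}+c_{t-3}+\cdots$, summing over positive indices. Then $e_1=0$ and $e_t+e_{t-1}=a_{t-1}$. We have $c_t-e_t=\epsilon_t$. Indeed, this holds for $t=1$, and by induction and (7),
$$e_t=a_{t-1}-(c_{t-1}-\epsilon_{t-1})=a_{t-2}+\epsilon_{t-1}=c_t-\epsilon_t.$$

For small $\theta>0$, let $P(y)$ be proportional to $\theta^{\#\{s:\,y_s=y_{s+1}\}}$. Given $y$, let the $r_t$ be independent, with
$$P(r_t=-y_t\mid y)=\begin{cases}1/2&\text{if }y_1=\dots=y_{t-1}=-y_t,\\ \theta^K&\text{otherwise.}\end{cases}$$
Put $h=\frac12\sum_sc_sy_s$ and $Q=Pe^{\rho h}/Z$, where $0<\rho<1$. Then $\Delta_0=\rho a_K$ and $\Delta_1=\rho\epsilon_1$.

For $t\ge2$, condition on $r_t,y_t,\dots,y_K$ and let $\theta\downarrow0$. If $y_t=r_t$, the distribution of $y_1,\dots,y_{t-1}$ concentrates on the alternating pattern $y_s=(-1)^{t-s}y_t$. If $y_t=-r_t$, it concentrates on the constant pattern $y_s=-y_t$, which has weight $\theta^{t-2}/2$ while every other pattern has weight at most $\theta^K$.

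Apart from the common terms with $s>t$, the values of $h$ at these two patterns are
$$\frac{r_t}{2}(c_t-c_{t-1}+c_{t-2}-\cdots)\quad\text{and}\quad\frac{r_t}{2}(-c_t+c_{t-1}+c_{t-2}+\cdots).$$
Their difference is $r_t(c_t-e_t)=r_t\epsilon_t$. By (1) and (5), $\Delta_t\to\rho\epsilon_t$. Thus the constraints hold for small $\theta$, and letting $\rho\to1$ gives equality in (6).

The last assertion follows from Lemma 5, the bound $m\le K$, and the identity $F_2+\dots+F_{K+1}=F_{K+3}-2$. $\square$

## 5 Consequences for Estimation of Probabilities

Suppose that each database supplies a positive table $\tilde P_k(B_k|A_k)$ with selection bias at most $\epsilon_k$. The candidates for the truth are the positive distributions whose conditional distributions are within distance $\epsilon_k$ of these tables in every stratum.

**Corollary 3.** *Over all numbers of levels and all tables, the supremum of the $\Delta_0$-diameter of the set of candidates is $2\kappa(\epsilon)$.*

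*Proof.* Any two candidates have $\Delta_k\le2\epsilon_k$. Conversely, if $\Delta_k(P,Q)\le2\epsilon_k$ for all $k\geq1$, then both are candidates for the tables proportional to $\{P(B_k|A_k)Q(B_k|A_k)\}^{1/2}$. Finally, $\kappa(2\epsilon)=2\kappa(\epsilon)$ by Theorem 1. $\square$

The distributions in Theorem 2 have conditional probabilities near zero. We now show that exponential growth, at a smaller rate, persists for a distribution generated by nearly fair coins. It then limits estimation even from unbiased records.

**Theorem 3.** *For every $0<\eta<1/2$ there are an integer $J$ and numbers $\lambda>1$ and $b>0$ such that, for all $K>J$, there are distributions $P,Q$ on the binary variables of $\mathcal F_K$ with the following properties.*

1. *Under $P$, the $y_t$ are independent and uniform. Given $y$, the $r_t$ are independent, with probabilities in $[\frac12-\eta,\frac12+\eta]$. Also, $|Q/P-1|\le\eta$.*
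2. *$Q(y_K=1)-P(y_K=1)=b/2$, while $\Delta_t(P,Q)\le4b\lambda^{J-K}$ for $t=1,\dots,K$.*
3. *Suppose that a procedure draws $n$ records, choosing databases and strata adaptively. If, under both $P$ and $Q$, it estimates the probability of $y_K=1$ with error less than $b/4$ with probability at least $2/3$, then $n\ge\lambda^{2(K-J)}/(9b^2)$.*

*Proof.* Choose an odd $J\ge3/\eta^4$, and let the $y_t$ be independent uniform signs. Given $y$, draw the $r_t$ independently. For $t\le J$, let $r_t$ be uniform. For $t>J$, put
$$M_t=\operatorname{sign}(y_{t-J}+\dots+y_{t-1}),\qquad P(r_t\mid y)=\tfrac12\{1+\eta r_t(y_t+M_t)\}.$$

Let $Y$ be a sum of $J$ independent uniform signs, and put $\mu=E|Y|/J$. Since $EY^2=J$ and $EY^4\le3J^2$, Hölder's inequality gives $E|Y|\ge\sqrt{J/3}$. Hence $\gamma=\eta^2\mu/(1-\eta^2)$ satisfies $J\gamma>1$, and there is $\lambda>1$ with $\gamma\sum_{j=1}^J\lambda^{-j}=1$. Define
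$$f=\sum_{s=1}^K\lambda^{s-K}y_s,\qquad b=\eta(\lambda-1)/\lambda,\qquad Q=P(1+bf).$$
Then $E_Pf=0$ and $|bf|\le\eta$. Property 1 and the first part of property 2 follow.

We have $e^{g_{V_t}}=1+bE_P(f\mid V_t)$. Let $t>J$. For $s<t-J$, we have $E_P(y_s\mid V_t)=0$. For $t-J\le s<t$, symmetry gives $E_P(y_sM_t)=\mu$, so
$$E_P(y_s\mid V_t)=\frac{\eta\mu r_t}{1+\eta r_ty_t}=\frac{\gamma}{\eta}\,r_t-\gamma y_t.$$
The coefficient of $y_t$ in $E_P(f\mid V_t)$ is therefore $\lambda^{t-K}(1-\gamma\sum_{j=1}^J\lambda^{-j})=0$, and $\Delta_t=0$. For $t\le J$, the function $E_P(f\mid V_t)$ varies by $2\lambda^{t-K}$ within a stratum. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so $\Delta_t\le4b\lambda^{J-K}$.

For property 3 we use the standard two-point argument [12]. Hoeffding's lemma, applied to $\log(q/p)$, bounds the Kullback–Leibler divergence between $p$ and $q$ by $\Delta(p,q)^2/8$. By the chain rule for divergence, the two laws of the collected data have divergence at most $2nb^2\lambda^{2(J-K)}$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,b\lambda^{J-K}$. The assumed accuracy forces this distance to be at least $1/3$. $\square$

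A simple random sample attains the same accuracy with a number of records that does not depend on $K$.

## 6 Numerical Examples

**Example 2.** Consider the joint distribution for the databases of [9, Example 1]:
$$D_1=[456|1237],\quad D_2=[147|23],\quad D_3=[45|6],\quad D_4=[2|1347],\quad D_5=[3|45].$$
We write $D_k$ for the letter $k$. The word $D_1D_2D_4D_1D_5$ is a chain, built one letter at a time. Joining it to the chain $D_4D_2D_1$ gives a chain reaching the target.

No chain is cheaper. Any chain reaching the target begins and ends with $D_1$. It contains $D_3$ or $D_5$, because variable 3 is designed in the other databases. By Lemma 2, the initial segment before the first such letter is covered. That letter must therefore be $D_5$, and the segment must contain $D_2$ and $D_4$ to exclude variables 1 and 2 from its designed set. The same holds at the other end.

If $D_3$ occurs, a maximal block of copies of $D_3$ can be covered only by $D_1$. Otherwise, the same is true of a maximal block of copies of $D_5$. In either case this copy of $D_1$ is interior, since the two end segments have at least three letters. Therefore
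$$\kappa(\epsilon)=3\epsilon_1+2\epsilon_2+2\epsilon_4+\epsilon_5.$$

**Example 3.** Tab. 1 compares three ways of identifying a joint distribution. The first row follows from Corollary 1, and the third from Theorem 2. For the second, the word $1\,2\cdots K\cdots2\,1$ is a chain reaching the target. Any such chain contains $K$, and by Lemma 2 an initial segment with largest letter $t$ can be followed only by a letter at most $t+1$. Hence all of $1,\dots,K-1$ occur before the first $K$, and likewise after the last.

**Table 1.** Exact amplification $\kappa(\epsilon)/\delta$ when all $\epsilon_k=\delta$

| Databases | Formula | $K=2$ | $K=5$ | $K=10$ | $K=20$ |
|---|---|---|---|---|---|
| Each $y_t$ given all other $y_s$ | $K$ | 2 | 5 | 10 | 20 |
| Each $y_t$ given $y_{t+1},\dots,y_K$ | $2K-1$ | 3 | 9 | 19 | 39 |
| $\mathcal F_K$ | $F_{K+3}-2$ | 3 | 19 | 231 | 28655 |

For $K=10$ and $e^\delta=1.01$, the worst factors $e^{\kappa}$ are approximately $1.10$, $1.21$ and $9.96$. All three collections pass the same identifiability test in the same number of steps.
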